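\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Priori Lipschitzian Bounds in Nonlinear Optimal Control\\
and the Shape of the Velocity Set at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Lagrange problem with fixed endpoints and unrestricted controls,
under coercivity and growth conditions of Tonelli--Morrey type, we ask:
which nonlinearities of the dynamics force one common bound on all optimal
controls of bounded cost and bounded initial point, abnormal ones included?
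We give a sufficient condition in terms of the support function of the
velocity set. The condition is also necessary if the bound is to hold for
all dynamics $f(t,x)+G(t,x)g(u)$ with a given continuous proper $g$, where
$f$, $G$ are locally Lipschitzian and $G$ is invertible. Under the same
condition, trajectories of bounded cost and bounded initial point can be
replaced by equi-Lipschitzian ones with exactly the same endpoints and no
greater cost. No convexity, controllability or existence of minimizers is
assumed. For paraboloids every superlinear growth $\theta$ suffices, for
hyperboloids the exact condition is
$\int^\infty\theta(\rho)\rho^{-3}\dd\rho=\infty$, and for convex velocity
sets with a half-line in the boundary no growth suffices.
\end{abstract}

\section{Introduction}

We study the minimization of $\int_a^b L(t,x(t),u(t))\dd t$ over the
solutions of $\dot x=\varphi(t,x,u)$, $u\in\R^r$, that join two given
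points of $\R^n$. If optimal controls are bounded, they obey the classical
maximum principle. If the bound is known in advance, and can be imposed
without raising the infimum, then the problem reduces to one with a compact
control set and the Lavrentiev phenomenon cannot occur.

Lipschitzian regularity was proved by Clarke and Vinter for wide classes of
problems of the calculus of variations \cite{CV85} and of problems with
linear dynamics \cite{CV90}, and by Sarychev and Torres for control-affine
dynamics \cite{ST}. The step to general dynamics is due to Torres.

\begin{theorem}[\cite{T}]\label{t:torres}
Let $L$, $\varphi$ be continuous, and $C^1$ in $(t,x)$. Suppose that
$L\ge\theta(|\varphi|)$ with $\theta$ superlinear and bounded below, that
$|\varphi|\to\infty$ as $|u|\to\infty$, and that
\[
|L_t|+|L_x|\le c|L|+k,\qquad |\varphi_t|\le c|\varphi|+k,\qquad
|(\varphi_i)_x|\le c|\varphi_i|+k .
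\]
Then a minimizing control is either essentially bounded or an abnormal
extremal control.
\end{theorem}

The abnormal case is left open in \cite{T}. In the normal case the bound
depends on the size of the multipliers, which may blow up as the endpoints
vary. Later work obtained uniform bounds and equi-Lipschitzian minimizing
sequences when time can be reparameterized without moving the endpoints.
This covers the calculus of variations \cite{CF} and, in the papers of
Mariconda and Bettiol, the dynamics $\dot x=b(x)u$ \cite{M,BM}, where even
discontinuous and noncoercive Lagrangians are allowed. Nonlinear dynamics
are treated in \cite{CFM}, with a terminal cost in place of a prescribed
terminal point. For general dynamics with a terminal constraint, infimum
gaps are usually excluded by assuming some form of normality; see
\cite{PR,MPR}.

In Theorem~\ref{t:torres} the nonlinearity of $\varphi$ in $u$ is tolerated
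but plays no role. Our question is whether it can be the \emph{source} of
regularity. For which shapes of the velocity set $\varphi(t,x,\R^r)$, and
which rates $\theta$, is there an a priori bound that needs no normality at
all?

We keep coercivity and a local form of the growth conditions, and give a
geometric criterion (Section~\ref{s:form}). It yields a bound for all
minimizers of bounded cost and bounded initial point, and shows that other
trajectories with these bounds can be improved to equi-Lipschitzian ones
with the same endpoints (Theorem~\ref{t:main}). A stronger form of the
criterion gives a statement with no cost in it: what can be reached with
bounded length can be reached with bounded speed. Both criteria are
necessary and sufficient for the class of all systems whose velocity sets
are invertible affine images of a given set, with locally Lipschitzian
coefficients (Theorem~\ref{t:nec}). Among convex velocity sets, those for
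which every superlinear $\theta$ works are exactly the continuous convex
sets of Gale and Klee \cite{GK}. In the plane, and for semialgebraic
velocity sets, the condition on $\theta$ becomes an explicit integral test
(Section~\ref{s:ex}).

Two devices are borrowed: the reparameterized problem $(P_\tau)$ of
\cite{T} (Section~\ref{s:rel}), and the standard combination of Ekeland's
principle \cite{E} with the nonsmooth maximum principle. The new step is to
follow the multipliers in arclength as the cost multiplier tends to zero.
They converge to a path of supporting hyperplanes of the velocity set, whose
weighted length is bounded by the cost (Section~\ref{s:mult}).

\section{Formulation of the Problems and of the Conditions}\label{s:form}

Write $y=(t,x)$. A \emph{gauge} is a function
$\theta(\rho)=(1+\rho)\,\omega(\rho)$, where
$\omega:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and unbounded.
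The functions $\varphi$ and $L$ are continuous on $\R^{1+n}\times\R^r$. We
assume (H) throughout, and call $L$ a \emph{$\theta$-Lagrangian} if it
satisfies (L$_\theta$).
\begin{description}
\item[(H)] $|\varphi(y,u)|\to\infty$ as $|u|\to\infty$, for each $y$. For
each compact $Q$ there is $c$ such that, for $y_1,y_2\in Q$ and all $u$,
\[
|\varphi(y_1,u)-\varphi(y_2,u)|\le c\,(1+|\varphi(y_1,u)|)\,|y_1-y_2| .
\]
\item[(L$_\theta$)] $L\ge\theta(|\varphi|)$. For each compact $Q$ there is
$c$ such that, for $y_1,y_2\in Q$ and all $u$,
\[
|L(y_1,u)-L(y_2,u)|\le c\,L(y_1,u)\,|y_1-y_2| .
\]
\end{description}
By Gronwall's inequality along segments, the data of
Theorem~\ref{t:torres} satisfy these conditions for some gauge, once a
constant is added to $L$. Note that $L\ge1+|\varphi|$. By (H) the numbers
$1+|\varphi(y,u)|$, $y\in Q$, are comparable uniformly in $u$. Over a
compact set, a bound on $u$ is therefore equivalent to a bound on $\varphi$.

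A \emph{process} on $[a,b]$ is a pair $(x,u)$, with $x$ absolutely
continuous and $u$ measurable, such that $\dot x=\varphi(t,x,u)$ a.e.

\medskip\noindent\textbf{Problem $(P)$.} Over all processes with $x(a)=A$,
$x(b)=B$,
\[
I[x,u]=\int_a^b L(t,x(t),u(t))\dd t\longrightarrow\min .
\]

\noindent\textbf{Problem $(P_\tau)$.} Over all measurable $v\ge0$ and $w$,
and absolutely continuous $y=(t,z)$,
\begin{gather*}
J[v,w]=\int_a^b v(\tau)\,L(y(\tau),w(\tau))\dd\tau\longrightarrow\min,\\
y'=v\,(1,\varphi(y,w)),\qquad y(a)=(a,A),\quad y(b)=(b,B).
\end{gather*}
By (H) and Gronwall's inequality, $(v,w)$ determines $y$. Minimizers are
understood to have finite cost. In \cite{T} one has $v\in[0.5,1.5]$, and $w$
is then frozen. Here both the range $v\ge0$ and the freedom of $w$ are
needed.

\begin{definition}
The dynamics $\varphi$ has one of the properties below if, for every
interval $[a,b]$, every $E>0$ and (in the first two) every
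$\theta$-Lagrangian $L$, there is $K$ such that the following holds.
\begin{description}
\item[(M$_\theta$)] Every minimizer of $(P)$ with $|A|\le E$ and $I\le E$
has $\|u\|_\infty\le K$.
\item[(T$_\theta$)] For every process with $|x(a)|\le E$ and $I\le E$ there
is a process with the same endpoints, no greater cost, and
$\|u\|_\infty\le K$.
\item[(T)] For every process with $|x(a)|\le E$ and
$\int_a^b|\dot x|\dd t\le E$ there is a process with the same endpoints and
$\|u\|_\infty\le K$.
\end{description}
\end{definition}

Under (T$_\theta$) the infimum of $(P)$ is the same over measurable,
integrable and bounded controls.

We turn to the geometry. Let $V(y)=\varphi(y,\R^r)$, a closed unbounded set,
and let $\Omega(y)$ be its closed convex hull. For $\psi\ne0$ put
\begin{gather*}
\sigma(y,\psi)=\sup_{\xi\in V(y)}\psi\cdot\xi,\qquad
Z(y,\psi)=\{\xi\in V(y):\psi\cdot\xi=\sigma(y,\psi)\},\\
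m(y,\psi)=\min\{|\xi|:\xi\in Z(y,\psi)\}\qquad(\min\emptyset=\infty).
\end{gather*}

\begin{definition}
The pair $(y,\psi)$ is \emph{regular} if, for some $k$ and some $\delta>0$,
\begin{equation}\label{e:reg}
\psi\cdot\xi\le k-\delta|\xi|\qquad\text{for all }\xi\in V(y).
\end{equation}
An \emph{escape path} is a Lipschitzian map
$\gamma:[0,S]\to\R^{1+n}\times(\R^n\setminus\{0\})$, $S>0$, such that
$\gamma(s)$ is regular exactly when $s>0$, and $\sigma\circ\gamma$ is
Lipschitzian on $(0,S]$.
\end{definition}

Our criterion consists of a contact condition and a divergence condition.
\begin{description}
\item[(C)] Every pair $(y,\psi)$ with $Z(y,\psi)\ne\emptyset$ is regular.
\item[(D$_\theta$)] $\displaystyle\int_0^S\omega\bigl(\eps\,m(\gamma(s))\bigr)\dd s=\infty$
for every escape path $\gamma$ and every $\eps>0$.
\end{description}

\begin{lemma}\label{l:geo}
\emph{(a)} The regular pairs form an open set. On it $k$ and $\delta$ can be
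chosen locally uniformly, $m$ is finite, and $\sigma$ is locally
Lipschitzian.

\emph{(b)} The functions $\sigma$ and $m$ are lower semicontinuous.

\emph{(c)} Let $(y,\psi)$ be nonregular with $\sigma(y,\psi)<\infty$. There
are $\xi_j\in V(y)$ with $|\xi_j|\to\infty$, $\xi_j/|\xi_j|\to e$ and
$\psi\cdot e=0$. If $\xi\in\Omega(y)$ and $\psi\cdot\xi=\sigma(y,\psi)$, then
$\xi+\R_+e\subset\partial\Omega(y)$.
\end{lemma}

\begin{proof}
(a) Let $(y_0,\psi_0)$ satisfy \eqref{e:reg}, and put $\xi_0=\varphi(y_0,u)$,
$\xi=\varphi(y,u)$. By (H), for $(y,\psi)$ near $(y_0,\psi_0)$ and all $u$,
\[
|\psi\cdot\xi-\psi_0\cdot\xi_0|+\delta|\xi-\xi_0|\le\tfrac\delta2(1+|\xi|).
\]
This gives \eqref{e:reg} with constants $k+\delta/2$ and $\delta/2$. As
$\psi\cdot\varphi(y,0)$ is locally bounded, the supremum defining $\sigma$
may locally be taken over a fixed compact set of controls. The rest follows.

(b) The function $\sigma$ is a supremum of continuous functions. If
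$(y_j,\psi_j)\to(y,\psi)$ and $m(y_j,\psi_j)\le R$, the corresponding
maximizing controls are bounded. A limit point $u$ maximizes
$\psi\cdot\varphi(y,\cdot)$ and has $|\varphi(y,u)|\le R$.

(c) Choose $\xi_j\in V(y)$ with
$j-|\xi_j|/j<\psi\cdot\xi_j\le\sigma(y,\psi)$ and pass to a subsequence. The
segments $[\xi,\xi_j]$ accumulate on $\xi+\R_+e$. So this half-line lies in
$\Omega(y)$, and it lies in a supporting hyperplane.
\end{proof}

\section{Relation Between the Processes of the Two Problems}\label{s:rel}

In this section and the next, $L$ is a $\theta$-Lagrangian and $|A|\le E$.
Trajectories of cost at most $E$ stay in $\{|x|\le2E\}$. We put
$Q=[a-1,b+1]\times\{|x|\le2E+1\}$, and let $c$ be a constant for $Q$ in (H)
and (L$_\theta$).

An admissible process $(x,u)$ of $(P)$ gives the admissible pair $(1,u)$ of
$(P_\tau)$. The converse passage works even though $v$ may vanish. We take
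Borel representatives of all controls.

\begin{lemma}\label{l:time}
Let $(v,w)$ be admissible for $(P_\tau)$, and let $\tau(t)$ be the least
$\tau$ with $t(\tau)=t$. Then $(x,u)=(z\circ\tau,w\circ\tau)$ is admissible
for $(P)$, and $I[x,u]=J[v,w]$. A property that holds a.e.\ on $\{v>0\}$
holds at $\tau(t)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
The map $t(\cdot)$ sends the measure $v\dd\tau$ to Lebesgue measure. We have
$\tau(t(\tau))=\tau$ outside the intervals of constancy of $t(\cdot)$, whose
union is $v\dd\tau$-null. Hence, if $\chi$ is Borel and either $\chi\ge0$ or
$v\chi$ is integrable,
\begin{equation}\label{e:cv}
\int_a^{\tau(t)}v\,\chi\dd\tau=\int_a^t\chi(\tau(s))\dd s .
\end{equation}
Take for $\chi$ the functions $\varphi(y,w)$ and $L(y,w)$, and the indicator
of a Borel $v\dd\tau$-null set.
\end{proof}

\begin{lemma}\label{l:complete}
The set $X$ of admissible pairs of $(P_\tau)$ with $J\le E$ is complete for
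the metric
\[
d\bigl((v,w),(\bar v,\bar w)\bigr)=\|v-\bar v\|_1+\operatorname{meas}\{w\ne\bar w\},
\]
and $J$ is lower semicontinuous on $X$.
\end{lemma}

\begin{proof}
A Cauchy sequence $(v_j,w_j)$ has a limit $(v,w)$ with $v\ge0$ integrable and
$w$ measurable. Pass to a subsequence along which $J$ tends to its lower
limit and, for a.e.\ $\tau$, $v_j(\tau)\to v(\tau)$ and $w_j(\tau)=w(\tau)$
for large $j$. For every measurable $D$ and every $R>0$,
\[
\int_D v_j\,(1+|\varphi(y_j,w_j)|)\dd\tau\le(1+R)\int_Dv_j\dd\tau+\frac{E}{\omega(R)} .
\]
So the derivatives $y_j'$ are uniformly integrable, and we may assume that
$y_j\to y$ uniformly. Then $y_j'\to v\,(1,\varphi(y,w))$ a.e., hence in
$L_1$. Thus $(v,w)$ is admissible, and $J[v,w]\le\lim J[v_j,w_j]$ by Fatou's
lemma.
\end{proof}

\section{The Multipliers and Their Limits}\label{s:mult}

We use the following form of the maximum principle
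\cite[Theorem~22.26]{C}, \cite[Theorem~6.2.1]{V}.

\medskip\noindent\textbf{Maximum principle.}
Let $(\bar y,\bar\mu)$ minimize $\int_a^b\Lambda(\tau,y,\mu)\dd\tau$ subject
to $y'=F(y,\mu)$, $\mu\in U$ and fixed endpoints, with $U$ closed, $F$
continuous and $\Lambda$ Borel. Suppose that $F$ and $\Lambda$ are
Lipschitzian in $y$ on the unit ball about $\bar y(\tau)$, with a Borel rank
$k(\tau,\mu)$ such that $k(\tau,\bar\mu(\tau))$ is integrable. Then there
are $\lambda\ge0$ and an absolutely continuous $p$, not both zero, such that
a.e.\ $\bar\mu$ maximizes $p\cdot F-\lambda\Lambda$ over $U$, and $-p'$
belongs to the Clarke generalized gradient in $y$ of this function at
$(\bar y,\bar\mu)$.

\begin{lemma}\label{l:mult}
Let $(x^0,u^0)$ be admissible for $(P)$, with cost at most $E$. There are an
admissible process $(x,u)$ of no greater cost, a number $\lambda\ge0$, and
absolutely continuous functions $h$, $\psi$, with $(\lambda,h,\psi)\neq0$,
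such that
\begin{align}
|(\dot h,\dot\psi)|&\le c\,\bigl((1+|\dot x|)\,|\psi|+\lambda L(t,x,u)\bigr)
&&\text{a.e.},\label{e:q1}\\
h+\psi\cdot\varphi(t,x,w)&\le\lambda\,(L(t,x,w)+1)
&&\text{for all }t\text{ and }w\in\R^r,\label{e:q2}\\
h+\psi\cdot\dot x&\ge\lambda\,(L(t,x,u)-1)\ge0&&\text{a.e.}\label{e:q3}
\end{align}
If $(x^0,u^0)$ is a minimizer, one can take $(x,u)=(x^0,u^0)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:complete} and Ekeland's principle, there is
$(\bar v,\bar w)\in X$, with $J[\bar v,\bar w]\le J[1,u^0]$, that minimizes
$J+d(\,\cdot\,,(\bar v,\bar w))$ over $X$. It then does so over all
admissible pairs, since the others have $J>E$. If $(x^0,u^0)$ is a
minimizer, Lemma~\ref{l:time} allows us to take $(\bar v,\bar w)=(1,u^0)$.

Apply the maximum principle with $U=[0,\infty)\times\R^r$ and
\[
\Lambda=vL(y,w)+|v-\bar v(\tau)|+\mathbf 1_{\{w\ne\bar w(\tau)\}},\qquad
k=c(1+c)\,v\,L(\bar y(\tau),w).
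\]
Write $p=(p_t,p_z)$. The adjoint inclusion gives
\[
|p'|\le c\,\bar v\,\bigl((1+|\varphi(\bar y,\bar w)|)|p_z|+\lambda L(\bar y,\bar w)\bigr).
\]
With $\mathcal H(w)=p_t+p_z\cdot\varphi(\bar y,w)-\lambda L(\bar y,w)$, the
maximality condition reads
\[
v\,\mathcal H(w)-\lambda|v-\bar v|-\lambda\mathbf 1_{\{w\ne\bar w\}}
\le\bar v\,\mathcal H(\bar w)\qquad\text{for all }(v,w)\in U .
\]
Letting $v\to\infty$ gives $\mathcal H(w)\le\lambda$. Taking
$(v,w)=(0,\bar w)$ gives $\mathcal H(\bar w)\ge-\lambda$ where $\bar v>0$.

Define $(x,u)$ by Lemma~\ref{l:time}, and put $(h,\psi)=p\circ\tau$. Since
$p'=0$ a.e.\ on $\{\bar v=0\}$, this function has the same range as $p$, and
by \eqref{e:cv} it is absolutely continuous and satisfies \eqref{e:q1}.
Lemma~\ref{l:time} gives \eqref{e:q2} and \eqref{e:q3} for a.e.\ $t$, and
\eqref{e:q2} extends to all $t$ by continuity.
\end{proof}

We call a process given by Lemma~\ref{l:mult} a \emph{quasi-extremal}. The
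third inequality below is the mechanism behind Theorem~\ref{t:torres}. The
fourth remains useful when $\lambda$ is small.

\begin{lemma}\label{l:est}
The multipliers can be scaled so that $\lambda\le1$ and, with $M$ depending
only on $c$, $E$ and $b-a$, for a.e.\ $t$,
\[
\lambda+|\psi|\ge\frac1M,\quad |(h,\psi)|\le M,\quad
\lambda\,\omega(|\dot x|)\le M,\quad |(\dot h,\dot\psi)|\le M(1+|\dot x|).
\]
\end{lemma}

\begin{proof}
By \eqref{e:q1}, $|(\dot h,\dot\psi)|\le cL\,(\lambda+|\psi|)$. If
$\lambda+|\psi(a)|=0$, then $\psi\equiv0$, and $h\equiv0$ by
\eqref{e:q2}--\eqref{e:q3}, which is excluded. Scale so that
$\lambda+|\psi(a)|=1$. Then $e^{-cE}\le\lambda+|\psi|\le e^{cE}$, and the
oscillation of $h$ is at most $cEe^{cE}$. On a set of positive measure
$1+|\dot x|\le L\le E/(b-a)$, and there \eqref{e:q2}--\eqref{e:q3} bound
$|h|$. Hence $|(h,\psi)|\le M_1$, with $M_1=M_1(c,E,b-a)$. Now \eqref{e:q3}
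gives $\lambda L\le(M_1+1)(1+|\dot x|)$. This proves the third inequality
and, with \eqref{e:q1}, the fourth.
\end{proof}

\begin{proposition}\label{p:blow}
Assume \emph{(C)}. Let $(x_j,u_j)$ be quasi-extremals on $[a,b]$, with the
same $c$ and $E$, for Lagrangians $L_j$ that are uniformly bounded on compact
sets. (The gauges and the endpoints may depend on $j$.) Scale the
multipliers as in Lemma~\ref{l:est}. If $\lambda_j\to0$ and
$\|\dot x_j\|_\infty\to\infty$, there is an escape path $\gamma$ such that,
for every gauge $\theta$,
\[
\int\omega\bigl(m(\gamma(s))\bigr)\dd s\le\sup_j\int_a^b\theta(|\dot x_j|)\dd t .
\]
\end{proposition}

\begin{proof}
On the $j$-th process use the parameter $s=\int_a^t(1+|\dot x_j|)\in[0,S_j]$,
where $b-a\le S_j\le E$. This change of variable and its inverse preserve
null sets. Let $\rho_j(s)$ be the speed $|\dot x_j|$ at parameter $s$.

By Lemma~\ref{l:est}, $y_j$, $h_j$ and $\psi_j$ are uniformly bounded and
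equi-Lipschitzian in $s$. Extend them by constants to $[0,E]$. Along a
subsequence $S_j\to S$, and they converge uniformly to Lipschitzian
functions $y$, $h$, $\psi$, with $|\psi|\ge1/M$. Put $\gamma=(y,\psi)$ and
$\rho=\liminf\rho_j$. From \eqref{e:q2} we get $h+\sigma\circ\gamma\le0$ on
$[0,S)$.

If $\rho(s)<\infty$, a subsequence of $u_j(s)$ converges to some $u$ with
$|\varphi(y(s),u)|=\rho(s)$. For almost every such $s$, \eqref{e:q3} gives
$h(s)+\psi(s)\cdot\varphi(y(s),u)\ge0$. Therefore
\begin{equation}\label{e:contact}
\sigma\circ\gamma=-h\quad\text{and}\quad m\circ\gamma\le\rho
\qquad\text{a.e.\ on }\{\rho<\infty\}.
\end{equation}

Let $O$ be the relatively open set of $s\in[0,S]$ at which $\gamma(s)$ is
regular. Since $\int_0^{S_j}(1+\rho_j)^{-1}\dd s=b-a$, the reverse Fatou lemma
gives $\int_0^S(1+\rho)^{-1}\dd s\ge b-a$. So $\{\rho<\infty\}$ has positive
measure, and $O\ne\emptyset$ by \eqref{e:contact} and (C).

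By Lemma~\ref{l:geo}(a) and \eqref{e:q3}, each point of $O$ has a
neighbourhood $N$ in $[0,E]$ such that
\[
0\le M+k-\delta\rho_j\qquad\text{a.e.\ on }N\cap[0,S_j],\text{ for all large }j .
\]
This has two consequences. First, $\rho<\infty$ a.e.\ on $O$, so that
$\sigma\circ\gamma=-h$ on all of $O$ by continuity. Second, $O\ne[0,S]$.
Otherwise finitely many such $N$ would cover $[0,S_j]$ for large $j$, and
$\|\dot x_j\|_\infty$ would stay bounded.

Take $s_1\in O$ and a nearest point $s_0\in[0,S]\setminus O$. The arc of
$\gamma$ from $s_0$ to $s_1$ is an escape path. The estimate follows from
\eqref{e:contact}, Fatou's lemma and the identity
$\int_0^{S_j}\omega(\rho_j)\dd s=\int_a^b\theta(|\dot x_j|)\dd t$.
\end{proof}

\section{The General Regularity Result}\label{s:main}

\begin{theorem}\label{t:main}
Let $\varphi$ satisfy \emph{(H)} and \emph{(C)}.
\begin{enumerate}
\item If \emph{(D$_\theta$)} holds, then $\varphi$ has properties
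\emph{(M$_\theta$)} and \emph{(T$_\theta$)}.
\item If there is no escape path, then $\varphi$ also has property \emph{(T)}.
\end{enumerate}
\end{theorem}

An \emph{asymptotic hyperplane} of a closed convex set is a hyperplane that
is disjoint from the set and at distance zero from it. The closed convex
sets with no boundary half-line and no asymptotic hyperplane are the
continuous convex sets of \cite{GK}.

\begin{corollary}\label{c:geo}
Assume \emph{(H)}, and that no $\partial\Omega(y)$ contains a half-line. Then
\emph{(M$_\theta$)} and \emph{(T$_\theta$)} hold for some gauge $\theta$. If
moreover no $\Omega(y)$ has an asymptotic hyperplane, they hold for every
gauge, and \emph{(T)} holds.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Part 1.} By Lemma~\ref{l:mult} it is enough to bound the speed of the
quasi-extremals for fixed $L$ and $E$. If $\|\dot x_j\|_\infty\to\infty$,
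then $\lambda_j\to0$ by Lemma~\ref{l:est}. Proposition~\ref{p:blow} gives an
escape path with $\int\omega(m)\dd s\le E$, contrary to (D$_\theta$).

\emph{Part 2.} Consider the processes with $|x(a)|\le E_0$ and
$\int|\dot x|\dd t\le E_0$. Their velocities need not be uniformly
integrable, so each will get its own Lagrangian. These Lagrangians will share
a term of linear growth that is enough to force $\lambda_j\to0$. Put
$E=2(b-a+E_0)+1$, and let $Q$ be as in Section~\ref{s:rel}.

Let $\nu(\xi)=(1,\xi)/(1+|\xi|)$. Since
$|\nu(\xi)-\nu(\xi')|\le2|\xi-\xi'|/(1+|\xi|)$, the maps
$y\mapsto\nu(\varphi(y,u))$, $u\in\R^r$, are uniformly bounded and
equi-Lipschitzian on $Q$. By the Arzel\`a--Ascoli theorem, finitely many of
them form a $4^{-k}$-net of the family. So there are numbers $K_k$, $k\ge1$,
such that for each $y\in Q$ and $\xi\in V(y)$ some $\xi'\in V(y)$ satisfies
\begin{equation}\label{e:net}
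|\xi'|\le K_k,\qquad|\nu(\xi)-\nu(\xi')|\le4^{-k}.
\end{equation}
We may assume $K_k\ge4^k$ and $1+K_{k+1}\ge3(1+K_k)$. Call a function of
$\rho$ \emph{slow} if it is a nondecreasing, $1$-Lipschitzian function of
$\log(1+\rho)$. Fix a slow $\omega_0$ with $1\le\omega_0\le2$ and
$\omega_0(K_k)=2-2^{1-k}$.

Let $(x^0,u^0)$ be one of our processes. Choose $R_i>0$, $i\ge1$, with
$1+R_{i+1}\ge3(1+R_i)$ and
$\int_{\{|\dot x^0|>R_i\}}(1+|\dot x^0|)\dd t\le2^{-i}$. The function
\[
\omega_1(\rho)=\sum_{i\ge1}\min\Bigl\{1,\ \log^+\frac{1+\rho}{1+R_i}\Bigr\}
\]
is slow and unbounded. Let $\theta$ be the gauge with
$\omega=\omega_0+\omega_1$, and let $L=\theta(|\varphi|)$. Then
$I[x^0,u^0]\le E$. Moreover $\log\theta$ is a $3$-Lipschitzian function of
$\log(1+\rho)$, and by (H) the functions $\log(1+|\varphi(\cdot,u)|)$ are
equi-Lipschitzian on compact sets. Hence $L$ satisfies (L$_\theta$) with
constants independent of $(x^0,u^0)$. As $\omega\le2+\log(1+\rho)$, these
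Lagrangians are also uniformly bounded on compact sets.

Let $(x,u)$ be the quasi-extremal that Lemma~\ref{l:mult} provides, and
suppose $\|\dot x\|_\infty>K_{k+1}$. Choose $t$ at which \eqref{e:q3} holds
and $\xi=\dot x(t)\in V(t,x(t))$ has $|\xi|>K_{k+1}$. Take $\xi'$ from
\eqref{e:net}. Then $(1+|\xi|)^{-1}\le4^{-k}$, and the first component of
$\nu$ shows that $(1+|\xi'|)^{-1}\le2\cdot4^{-k}$. Dividing \eqref{e:q3} by
$1+|\xi|$ and \eqref{e:q2} by $1+|\xi'|$, we find
\begin{align*}
M4^{-k}&\ge(h,\psi)\cdot\bigl(\nu(\xi)-\nu(\xi')\bigr)\\
&\ge\lambda\bigl(\omega(|\xi|)-\omega(|\xi'|)-3\cdot4^{-k}\bigr)
\ge\lambda\,(2^{-k}-3\cdot4^{-k}).
\end{align*}
Thus $\lambda(2^k-3)\le M$. Along a sequence of such quasi-extremals with
$\|\dot x_j\|_\infty\to\infty$ we would have $\lambda_j\to0$, and
Proposition~\ref{p:blow} would produce an escape path. So the speeds are
uniformly bounded.
\end{proof}

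\begin{proof}[Proof of Corollary~\ref{c:geo}]
Condition (C) follows from Lemma~\ref{l:geo}(c). Let $N_k$ be the compact set
of nonregular pairs with $|y|\le k$ and $1/k\le|\psi|\le k$. On it
$m=\infty$. By Lemma~\ref{l:geo}(b) there is $\delta_k\in(0,1/k)$ such that
$m>k^2$ within distance $\delta_k$ of $N_k$. Choose a gauge with
$\omega(k)\ge k^2/\delta_k$ for all integers $k\geq1$. Given an escape path
and $\eps>0$, for all large $k$ we have $\eps\,m(\gamma(s))\ge k$ on
$[0,\delta_k/k]$. The integral in (D$_\theta$) is then at least $k$, so it is
infinite.

Suppose also that there is no asymptotic hyperplane. If
$\sigma(y,\psi)<\infty$, the hyperplane $\psi\cdot\xi=\sigma(y,\psi)$ meets
$\Omega(y)$, so $(y,\psi)$ is regular by Lemma~\ref{l:geo}(c). An escape path
would have $\sigma(\gamma(0))<\infty$ by lower semicontinuity. Hence there is
none.
\end{proof}

\section{Necessity of the Conditions}\label{s:nec}

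Let $g:\R^r\to\R^n$ be continuous, with $|g(u)|\to\infty$ as $|u|\to\infty$.
Denote by $\mathcal A(g)$ the class of dynamics
\[
\varphi(t,x,u)=f(t,x)+G(t,x)\,g(u),
\]
where $f$ and $G$ are locally Lipschitzian and $G$ is everywhere an
invertible $n\times n$ matrix. All of them satisfy (H). For the dynamics
$\varphi=g$ we drop $y$ and write $V$, $\Omega$, $\sigma(q)$, $Z(q)$, $m(q)$.

\begin{theorem}\label{t:nec}
For each such $g$ and each gauge $\theta$ the following are equivalent:
\begin{enumerate}
\item[(i)] every dynamics in $\mathcal A(g)$ has property \emph{(M$_\theta$)};
\item[(ii)] every dynamics in $\mathcal A(g)$ has property \emph{(T$_\theta$)};
\item[(iii)] $g$ satisfies \emph{(C)} and \emph{(D$_\theta$)}.
\end{enumerate}
Every dynamics in $\mathcal A(g)$ has property \emph{(T)} if and only if $g$
satisfies \emph{(C)} and has no escape path.

If \emph{(iii)} fails and $\partial\Omega\subset V$, then some autonomous
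problem $(P)$, with dynamics in $\mathcal A(g)$ and a $\theta$-Lagrangian, has
a minimizer and no Lipschitzian admissible trajectory.
\end{theorem}

\begin{corollary}\label{c:tri}
Let $\partial\Omega\subset V$, as is the case when $V$ is convex. Then
\emph{(i)--(iii)} hold
\begin{itemize}
\item for no gauge, if $\partial\Omega$ contains a half-line;
\item for some gauges but not for all, if $\partial\Omega$ contains no
half-line and $\Omega$ has an asymptotic hyperplane;
\item for every gauge otherwise.
\end{itemize}
Property \emph{(T)} holds throughout $\mathcal A(g)$ exactly in the last case.
\end{corollary}

The next lemma turns a boundary trajectory into the only admissible one.

\begin{lemma}\label{l:rigid}
Let $\varphi_0=f+Gg\in\mathcal A(g)$, with $f$, $G$ bounded and independent
of $x_n$, and let the last component of $\varphi_0$ be nonpositive. Let
$(\tilde x,\tilde u)$ be a process on $[0,b]$ with $\tilde x_n\equiv0$,
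$\tilde u\notin L_\infty$, and $\int_0^b\theta(\eps|g(\tilde u)|)\dd t<\infty$
for some $\eps>0$. Then some problem $(P)$, with dynamics in $\mathcal A(g)$
and a $\theta$-Lagrangian, has exactly one admissible trajectory, and this
trajectory is minimizing and not Lipschitzian. The problem is autonomous if
$\varphi_0$ is. Its dynamics has none of the properties
\emph{(M$_\theta$)}, \emph{(T$_\theta$)}, \emph{(T)}.
\end{lemma}

\begin{proof}
Let $e_n$ be the last coordinate vector, and put
$\hat x(t)=\tilde x(t)+te_n$. Take a bounded smooth $\Psi\ge0$ whose zero set
is $\hat x([0,b])$, and put $\varphi_1=\varphi_0+(1-\Psi(x))e_n$. Then
$(\hat x,\tilde u)$ is a process of $\varphi_1$. Any process on $[0,b]$ with
the same endpoints has $\dot x_n\le1-\Psi(x)$ and $x_n(b)-x_n(0)=b$. So
$x_n=t$ and $\Psi(x)=0$. Hence $x=\hat x$, and $g(u)=g(\tilde u)$ a.e.

For small $\kappa>0$ the dynamics $\varphi=\kappa\,\varphi_1(t,x/\kappa,u)$
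satisfies $|\varphi|\le\max\{1,\eps|g(u)|\}$. Take
$L=\theta(\max\{1,\eps|g(u)|\})$ and the endpoints of $\kappa\hat x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
\emph{Sufficiency.} Let $\varphi=f+Gg$ and $q=G(y)^T\psi$. Then $(y,\psi)$ is
regular if and only if $q$ is, and
\[
\sigma(y,\psi)=\psi\cdot f(y)+\sigma(q),\qquad Z(y,\psi)=f(y)+G(y)Z(q).
\]
So (C) passes from $g$ to $\varphi$. An escape path $\gamma$ of $\varphi$
gives an escape path $q(\cdot)$ of $g$, with $m(q)\le c(1+m(\gamma))$ for some
$c$. Then $\omega(\eps\,m(q)/(2c))\le\omega(\eps)+\omega(\eps\,m(\gamma))$, so
(D$_\theta$) passes to $\varphi$ as well. Apply Theorem~\ref{t:main}.

\emph{Necessity.} If (iii) fails, one of three cases occurs. In each we find
a member of $\mathcal A(g)$ with none of the three properties.

\emph{Case 1: some $Z(q_0)$ is unbounded.} Choose a linear map
$\Pi:\R^n\to\R^{n-1}$ such that $\xi\mapsto(\Pi\xi,q_0\cdot\xi)$ is
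invertible, and put
\[
\varphi_0=\bigl(\Pi g(u),\ q_0\cdot g(u)-\sigma(q_0)\bigr).
\]
Take $u_j$ with $g(u_j)\in Z(q_0)$ and $|g(u_j)|\to\infty$. Let $\tilde u$ take
these values on consecutive intervals of lengths $2^{-j}/\theta(|g(u_j)|)$.
Lemma~\ref{l:rigid} applies.

\emph{Case 2: $q_0$ is not regular and
$\emptyset\ne Z(q_0)\subset\{|\xi|<R\}$.} Take $\dot x=g(u)$ and
$L=\theta(|g(u)|)$ on $[0,1]$, with $A=0$. With $e$ from
Lemma~\ref{l:geo}(c), we have $\sigma(q_0+\alpha e)=\infty$ for all
$\alpha>0$. Fix $K>R$. For small $\alpha>0$, a maximizer $\xi$ of the linear
form $q=q_0+\alpha e$ on the compact set $V\cap\{|\xi|\le K\}$ has $|\xi|<R$.
Choose $\xi'\in V$ with $q\cdot\xi'>q\cdot\xi$. Use the velocity $\xi'$ for a
time $1/\theta(|\xi'|)$, and $\xi$ for the remaining time. The cost, and hence
the length, is at most $\theta(R)+1$, whatever $K$ is. The endpoint $B$ has
$q\cdot B>q\cdot\xi$, so it cannot be reached with speed at most $K$. Thus
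(T$_\theta$) and (T) fail.

So does (M$_\theta$), because these problems have minimizers. Indeed, let
$W=\{(\xi,l):\xi\in V,\ l\ge\theta(|\xi|)\}$. In a convergent sequence of
convex combinations of $n+2$ points of $W$, a term whose velocity tends to
infinity has weight and weighted velocity tending to zero, by
superlinearity. By Carath\'eodory's theorem, $\operatorname{co}W$ is therefore
closed. It contains $(B,I[x,u])$ for every admissible process of finite cost.
Its lowest point over $B$ is realized by a piecewise constant control.

\emph{Case 3: \emph{(C)} holds, and an escape path $q(\cdot)$ has
$\int_0^S\omega(\eps\,m(q))\dd s<\infty$.} We may assume $\eps\le1$. Put
$q_0=q(0)$ and $q_1=q(S)$, and let $\eta$ be the Lipschitzian extension of
$\sigma\circ q$ from $(0,S]$ to $[0,S]$. By Lemma~\ref{l:geo}(b) and (C),
\[
\sigma(q_0)\le\eta(0),\qquad m(q(s))\to\infty\quad\text{as }s\to0 .
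\]
Let $k$, $\delta$ be constants in \eqref{e:reg} for $q_1$. The vector $e$ that
Lemma~\ref{l:geo}(c) gives for $q_0$ has $q_0\cdot e=0>q_1\cdot e$, so $q_0$
and $q_1$ are independent. Complete them to a basis
$q_1,\dots,q_{n-1},q_0$. It remains a basis when $q_0$ is replaced by $q(s)$,
for $s$ in some interval $[0,S']$. Let $\pi$ be the projection of $\R$ onto
$[0,S']$. Put $\ell(\xi)=k+\delta-q_1\cdot\xi$, so that
$\ell(\xi)\ge\delta(1+|\xi|)$ on $V$. Define $\varphi_0$ by
\begin{gather*}
\dot x_1=\ell(g(u)),\qquad\dot x_i=q_i\cdot g(u)\quad(1<i<n),\\
\dot x_n=q(\pi x_1)\cdot g(u)-\eta(\pi x_1).
\end{gather*}
By measurable selection there is a Borel $\hat u$ with
$g(\hat u(s))\in Z(q(s))$ and $|g(\hat u(s))|=m(q(s))$ a.e. The function
$s\mapsto\int_0^s1/\ell(g(\hat u))$ has positive derivative a.e., so its
inverse $\tilde x_1:[0,b]\to[0,S']$ is absolutely continuous. The control
$\tilde u=\hat u\circ\tilde x_1$ is not essentially bounded, and
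\[
\int_0^b\theta(\eps|g(\tilde u)|)\dd t
\le\frac1\delta\int_0^{S'}\omega(\eps\,m(q))\dd s<\infty .
\]
It generates a process from the origin with first component $\tilde x_1$ and
with $\tilde x_n\equiv0$. Lemma~\ref{l:rigid} applies.

Along any escape path $m$ is finite a.e., so $\int\omega(m)\dd s<\infty$ for
some gauge. The three cases therefore also prove the necessity statement for
(T). Finally, if $\partial\Omega\subset V$, Lemma~\ref{l:geo}(c) excludes
Case~2. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tri}]
A hyperplane that supports $\Omega$ at a noninitial point of a boundary
half-line contains that half-line. The corresponding $Z(q)$ is unbounded, and
(C) fails. By Corollary~\ref{c:geo} and the last paragraph of the preceding
proof, it remains to find an escape path in the second case.

An asymptotic hyperplane gives a nonregular $q_0$ with $\sigma(q_0)<\infty$.
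An outer normal $q_1$ at a boundary point of $\Omega$ is regular, by
Lemma~\ref{l:geo}(c). Then $q_0+\alpha q_1$ is regular for $\alpha>0$. The
function $\alpha\mapsto\sigma(q_0+\alpha q_1)$ is finite, convex and lower
semicontinuous on $[0,1]$, so it is continuous and its graph is rectifiable.
Taking the arclength of this graph as parameter, we obtain an escape path.
\end{proof}

\section{Explicit Tests and Examples}\label{s:ex}

In the plane, the divergence condition says that the total curvature of
$\partial\Omega$, weighted by $\theta$, is infinite at each end. Put
$n_\alpha=(\cos\alpha,\sin\alpha)$. The regular covectors form an open convex
cone that omits the origin. If it is empty, (D$_\theta$) is vacuous.
Otherwise it is a sector $\alpha_-<\alpha<\alpha_+$.

\begin{proposition}
Let $n=2$, and let this sector be nonempty. Then $g$ satisfies
\emph{(D$_\theta$)} if and only if, for every $\eps>0$, the integral
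$\int\theta(\eps\,m(n_\alpha))\dd\alpha$ diverges both at $\alpha_-$ and at
$\alpha_+$.
\end{proposition}

\begin{proof}
It is enough to consider $\eps\le1$. The function
$\varsigma(\alpha)=\sigma(n_\alpha)$ is locally Lipschitzian in the sector.
Where it is differentiable, the contact point is
$\varsigma n_\alpha+\varsigma'n_\alpha'$, so $m^2=\varsigma^2+\varsigma'^2$.

If the integral converges at an end, then $m$ is integrable there. With the
parameter $\mathrm ds=(1+m)|\mathrm d\alpha|$, the arc $n_\alpha$ is an escape
path that violates (D$_\theta$).

Conversely, any escape path can be normalized to the form $n_{\alpha(s)}$,
with $\alpha(\cdot)$ Lipschitzian and $\alpha(0)=\alpha_\pm$. As
$\varsigma\circ\alpha$ is Lipschitzian, $(1+m)|\alpha'|\le c$ a.e. The area
formula gives
$\int_{\alpha((0,S])}\theta(\eps m)\dd\alpha\le c\int_0^S\omega(\eps m)\dd s$.
\end{proof}

\begin{proposition}\label{p:semi}
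Let $V$ be semialgebraic, and let $g$ satisfy \emph{(C)} and have an escape
path. There is a rational $p>1$ such that \emph{(D$_\theta$)} is equivalent to
\begin{equation}\label{e:p}
\int_1^\infty\frac{\theta(\rho)}{\rho^{1+p}}\dd\rho=\infty .
\end{equation}
\end{proposition}

\begin{proof}
We use standard properties of semialgebraic sets \cite{BCR}. The graph
$\Gamma$ of $\sigma$ over the regular covectors is connected and
semialgebraic. Let $\zeta$ be a point of its closure that lies over a
nonregular $q\ne0$. For small $s>0$, let $\mu_\zeta(s)$ be the infimum of $m$
over the points of $\Gamma$ at distance $s$ from $\zeta$. It is finite and
semialgebraic, and tends to infinity as $s\to0$, by (C) and
Lemma~\ref{l:geo}(b). Hence $\mu_\zeta(s)\sim c_\zeta s^{-\beta(\zeta)}$, with
$\beta(\zeta)$ a positive rational. The graphs of the $\mu_\zeta$ lie in
algebraic curves of bounded degree, so only finitely many exponents occur.
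Let $\beta$ be the least.

Every escape path has $m\ge cs^{-\beta}$ near $0$, for some $c>0$.
Conversely, let $\beta(\zeta)=\beta$. Choose semialgebraically a point of
$\Gamma$ at distance $s$ from $\zeta$ with $m\le2\mu_\zeta(s)$. This arc is
$\zeta+O(s)$, and its coordinates have monotone derivatives near $0$, so it
is Lipschitzian there. It gives an escape path with $m=O(s^{-\beta})$. Since
constant factors can be absorbed by rescaling $s$, (D$_\theta$) is equivalent
to $\int_0^1\omega(s^{-\beta})\dd s=\infty$. This is \eqref{e:p} with
$p=1+1/\beta$.
\end{proof}

\begin{example}[One superlinear constraint]
Let $\varphi=(u,N(t,x,u))$ satisfy (H), with $N/|u|\to\infty$ as
$|u|\to\infty$. A covector with finite $\sigma$ has a negative last component,
and is then regular. So (C) holds and there is no escape path. All three
properties hold, for every gauge. This includes paraboloids, and
isoperimetric problems with one superlinear constraint.

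Minimizers need not exist here, even when $L$ and $\varphi$ are convex in $u$.
Take $\varphi=(u,u^2)$, $L=3+3u^4+x_1^2$, $x(0)=(0,0)$ and $x(1)=(0,1)$. The
infimum $6$ is not attained, but (T$_\theta$) still applies.
\end{example}

\begin{example}[Every threshold occurs]
Let $g(u)=(u,(1+|u|^p)^{1/p})$, with $u\in\R^r$, $p>1$ real, and
$p'=p/(p-1)$. Up to scaling, the covectors with finite $\sigma$ are
$(\zeta,-1)$ with $|\zeta|\le1$. They are regular for $|\zeta|<1$, and have no
contact point for $|\zeta|=1$. So (C) holds. By H\"older's inequality,
\[
\sigma=-(1-|\zeta|^{p'})^{1/p'},\qquad\text{attained at }
|u|=(|\zeta|/|\sigma|)^{1/(p-1)} .
\]
Thus $m$ is comparable to $|\sigma|^{-1/(p-1)}$ near $|\zeta|=1$. Every escape
path has $|\sigma|\le cs$, and the radial path $|\zeta|=(1-s^{p'})^{1/p'}$,
$s\le1/2$, has $|\sigma|=s$. So (D$_\theta$) is exactly \eqref{e:p}.

For the hyperboloid, $p=2$, the threshold is quadratic growth. Below it,
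regularity fails already for
\[
\dot x_1=u,\quad\dot x_2=\sqrt{1+u^2}-x_1,\qquad x(-1)=(0,0),\quad x(1)=(0,\pi/2).
\]
Integration by parts gives
\[
x_2(1)=\int_{-1}^1\bigl(\sqrt{1+u^2}+tu\bigr)\dd t\ge\int_{-1}^1\sqrt{1-t^2}\dd t=\frac\pi2 .
\]
So the only admissible control is $u=-t/\sqrt{1-t^2}$, which traces Dido's
semicircle. It has finite cost for $L=1+x_1^2+|u|^\kappa$, $1<\kappa<2$. These
data satisfy all the hypotheses of Theorem~\ref{t:torres}.
\end{example}

\begin{example}[Dynamics polynomial in a scalar control]
Let $g(u)=(u,u^2,\dots,u^n)$, and consider the class $\mathcal A(g)$. For
$n\le2$ all three properties hold for every gauge, by
Corollary~\ref{c:geo}. For $n\ge3$ the covector corresponding to $-u^2$
violates (C), so no gauge gives an a priori bound throughout the class.

For $n=3$ each individual minimizer is nevertheless bounded. If $\lambda>0$
in Lemma~\ref{l:mult}, this follows from Lemma~\ref{l:est}. If $\lambda=0$,
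then $q=G^T\psi$ is continuous and nowhere zero, and $q_1u+q_2u^2+q_3u^3$ is
bounded above for each $t$, by \eqref{e:q2}. Hence $q_3=0$ and $q_2<0$ on
$[a,b]$. By \eqref{e:q3}, $u=-q_1/(2q_2)$ a.e., which is continuous.

For $n\ge4$ there are unbounded minimizers for every gauge. Apply
Lemma~\ref{l:rigid} on $[0,1]$ to
\[
\varphi_0=\bigl(u,u^3,\dots,u^n,\,-u^2(1-u\sin t)^2\bigr),
\]
with $\tilde u=1/\sin t$ on a sequence of sufficiently short intervals
accumulating at $0$, and $\tilde u=0$ elsewhere.
\end{example}

\section{Final Remarks}

Under coercivity and the growth conditions (H) and (L$_\theta$), the validity
of an a priori bound throughout a class $\mathcal A(g)$ is decided by
$\theta$ and by the supporting hyperplanes of the velocity set. Treating time
as a state variable, as in \cite{T}, is what makes the criterion exact. The
multiplier $h$ of the time variable forces the offset $\sigma$ of the
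supporting hyperplane, and not only its normal, to be Lipschitzian in
arclength.

Theorem~\ref{t:nec} concerns whole classes. A particular system may have a
priori bounds although (C) fails, as the results on $\dot x=b(x)u$ in
\cite{M,BM} show. Also, the coefficients built in Case~3 are only
Lipschitzian, whereas those of Cases~1 and~2, and of the semicircle example,
are smooth. We do not know whether (D$_\theta$) remains necessary for every
$g$ when $f$ and $G$ are required to be smooth.

\end{document}
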